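# The Capacity of Sequences of Sets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

People keep a limited circle of correspondents, collaborators, or interests, and its membership changes slowly. We prove that such a circle emerges in the Correlated Repeated Unions (CRU) model of Benson, Kumar, and Tomkins, which builds each new set from random pieces of earlier sets.

We let a novel item arrive with probability $\theta$ per step. Set sizes are i.i.d., bounded, and not all one, and the correlation probability is below one. The recency weights are non-increasing, well spread, and exponentially tailed, with mean lag $L\to\infty$. We show that at time $t$ almost all of the weight is divided equally among $(1+o(1))K$ items, where
$$K=\sqrt{\Gamma L/H},\qquad H=\log\min\{t/L^{3/2},\ 1/(\theta\sqrt L)\},$$
and $\Gamma$ is an explicit constant. We require $H$ to be at least of order $\log L$ and not too large; $H=o(L)$ suffices for sliding-window or geometric weights. The process may start from a history with no popular item or, if $\theta>0$ and $t$ exceeds a burn-in time, from any history. After the burn-in, the circle keeps its size while its members are replaced on the time scale $(L/\theta)e^{o(H)}$. With no novelty and a fixed set size, $(1+o(1))K$ items ever occur after time $t$.

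## 1 INTRODUCTION

Email recipients, tags, and coauthors arrive in sets, and these sets reuse parts of earlier ones. Benson, Kumar, and Tomkins [4] proposed the CRU model for this behavior. The model picks earlier sets with a bias toward recent ones, keeps each of their elements with probability $p$, and takes unions until the new set is large enough.

Their paper raises two issues about the long run. The first is whether all items persist when no new ones arrive, or whether a shrinking group takes over. For sets of size two and summable weights, they argue that the process eventually *tips* into repeating one pair. This leaves open how many items are present at any finite time. The second issue, which they leave for future work, is to model novel and repeated items together. Here the data suggest what to look for: people keep a nearly constant number of active social ties [13] and of familiar places [1], while the ties and places themselves change.

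We answer both questions with one formula, for long and well-spread memory and rare novelty. The process maintains a *core* of equally popular items, and we find the size of the core to first order. We call this size the *capacity*. It depends on the recency weights only through their mean lag $L$.

As an example, suppose that all sets are pairs, that $p<1$, and that the weights are geometric. If no item repeats in the initial history and no novel items arrive, then the number of items that occur after time $t=L^\alpha$, for $\alpha>3/2$, is
$$(1+o(1))\sqrt{\frac{2(1-p)}{2-p}\cdot\frac{L}{(\alpha-3/2)\log L}} .$$
Tipping does not happen at any time subexponential in $L$. If novel items instead arrive at rate $L^{-\beta}$, for $\beta>1/2$, then the long-run size of the core is the same expression with $\beta-1/2$ in place of $\alpha-3/2$, whatever the history. A polynomial change in the novelty rate therefore changes the speed of turnover polynomially, but changes the capacity only by a constant factor.

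The cause is the union operation. An item that is copied twice into a set fills only one slot, and the spare slot goes to another item. Popular items collide more often, so rare items have an advantage. With $K$ items this advantage is of order $1/K$, and we show that losing an item is then a large deviation of probability about $\exp(-\Gamma L/K^2)$. The capacity is the value of $K$ at which losses balance the arrivals or the elapsed time.

Section 2 gives the model and the assumptions. Section 3 computes the advantage of rare items. Section 4 shows that the process keeps at least about $K$ items, and Section 5 shows that it keeps no more and proves the main theorems. Section 6 discusses earlier work, including a closely related prediction in population genetics.

## 2 THE CRU MODEL WITH NOVEL ITEMS

### 2.1 Formal model description

Fix $p\in(0,1)$ and a distribution $\rho$ on positive set sizes whose support is finite, with maximum $r\ge2$. Sizes $k,s$ always range over this support. The recency weights satisfy $w_1\ge w_2\ge\dots\ge0$ and $\sum_jw_j=1$. Put
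$$T_j=\sum_{i\ge j}w_i,\qquad L=\sum_jjw_j=\sum_jT_j .$$
The sizes $k_n=|S_n|$, $n\in\mathbb Z$, are i.i.d. with law $\rho$. The *history* $(S_n)_{n\le0}$ is otherwise arbitrary, but independent of future randomness. We take it to be infinite so that the weights need no renormalization.

To form $S_{n+1}$, draw the *prototype* $S_{n+1-j}$ with probability $w_j$. Keep each of its elements with probability $p$, and list those kept in random order. We call the list a *chunk*, and we discard empty chunks. Concatenating independent chunks gives a stream of *tokens* $z_1,z_2,\dots$.

With probability $1-\theta$, the set $S_{n+1}$ consists of the first $k_{n+1}$ distinct tokens. With probability $\theta$, it consists of the first $k_{n+1}-1$ distinct tokens and one novel item, which we label by its time of *birth*. Repeats are thus sampled as in Algorithm 1 of [4]. If the stream has too few distinct items, we fill the set with novel ones. This cannot happen while a set of size $r$ has positive weight.

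The *share* of item $a$ at time $n$ is
$$u_a(n)=\sum_jw_j\frac{\mathbf 1\{a\in S_{n+1-j}\}}{|S_{n+1-j}|}.$$
The shares sum to one.

### 2.2 The capacity

Consider a stream whose prototype sizes are i.i.d. with law $\rho$. Let $P(k,s)$ be the expected fraction of its first $k$ tokens that come from prototypes of size $s$. This stochastic matrix has positive entries. Let $\sigma$ be its stationary distribution. Let $D_k$ be the expected number of pairs among the first $k$ tokens that lie in different chunks. Define
$$\kappa=\sum_k\frac{\sigma_kD_k}{k},\qquad V=\sum_k\frac{\sigma_k^2}{k\rho_k},\qquad \Gamma=\frac\kappa V>0 .$$
If all sets have size $r$, then $\Gamma=D_r$. For pairs, $\Gamma=2(1-p)/(2-p)$.

For a time $t$, with $1/0=\infty$, let
$$H=\log\min\Big\{\frac t{L^{3/2}},\frac1{\theta\sqrt L}\Big\},\qquad K=\sqrt{\frac{\Gamma L}{H}} .$$
The *core* at time $n$ is $\mathcal C_n=\{a:u_a(n)\ge1/(2K)\}$.

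### 2.3 Assumptions

We let $w,\theta,t$ vary with $L\to\infty$. Throughout, for a fixed $A\ge2$, we assume
$$T_j\le ALw_j\ \text{ for all }j,\qquad \sum_jw_j^2\le\frac AL,\qquad H\ge\frac{\log L}A,\qquad w_1\sqrt{LH}\to0. \tag{A}$$
The first two conditions hold for sliding windows, for geometric weights, and for $w_j\propto j^{-\gamma}e^{-j/M}$ with $0\le\gamma<1/2$. The last condition reads $H=o(L)$ in the first two cases and $H=o(L^{1-2\gamma})$ in the third.

Assumption (A) gives $T_{j+1}\le e^{-j/(AL)}$ and $w_1\ge1/(AL)$. It follows that $K\to\infty$, $Kw_1=o(1/H)$, and $\theta=o(1/K)$.

We call the history *diffuse* if $\max_au_a(0)=o(1/K)$. A history in which no item repeats is diffuse.

## 3 THE ADVANTAGE OF RARE ITEMS

We write $\mathbb E_n$ for expectation given the past at time $n$, and $\Delta$ for the increment from $n$ to $n+1$. Positive constants $c,C$ depend only on $p,\rho,A$ and on constants fixed earlier. Error terms are uniform over items and times, and over a scale parameter
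$$\delta\in[1/K,\delta_0],\qquad \delta_0=K^{-1/10}.$$

We work up to time $N=L^2e^{3H}=e^{O(H)}$, and reach later times by moving the origin. An event is *negligible* if its probability is $e^{-\omega(H)}$. A union of $N^{O(1)}$ negligible events is negligible. Sets older than time $-N$ have total weight at most $e^{-N/(AL)}$, and drawing any of them is negligible. Our union bounds therefore need to cover only $O(N)$ items.

### 3.1 Measuring popularity

Shares fluctuate quickly, so we track the total weight that the occurrences of an item have yet to receive. Let $v(k)=\sigma_k/(k\rho_k)$ and $\xi_a(n)=v(k_n)\mathbf 1\{a\in S_n\}$. Define
$$x_a(n)=\sum_jw_j\xi_a(n+1-j),\qquad Z_a(n)=\sum_jT_j\xi_a(n+1-j),$$
$$Z=\sum_aZ_a,\qquad Y_a=Z_a/Z,\qquad F=\sum_aY_a^2,\qquad X=\max_ax_a .$$
Then $x_a\asymp u_a$, and
$$\Delta Z_a=\xi_a(n+1)-x_a,\qquad \Delta Y_a=\frac{\Delta Z_a-Y_a\Delta Z}{Z(n+1)}. \tag{1}$$

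Let $\hat\rho_s(n)$ be the probability that a prototype has size $s$. Given that size, let $q_{a,s}$ be the probability that a random element of the prototype is $a$. For $s\ge2$, let $q_{aa',s}$ be the probability that a random ordered pair of distinct elements is $(a,a')$. Thus
$$x_a=\sum_s\sigma_s(\hat\rho_s/\rho_s)\,q_{a,s}. \tag{2}$$

A time is *typical* if $|\hat\rho_s-\rho_s|\le C_0/K$ for all $s$ and $|Z/L-1|\le C_0/K$. We have $\mathbb E[k_nv(k_n)]=1$, $\sum w_j^2\le A/L$, and $\sum(T_j/L)^2\le1/L$. For a large constant $C_0$, Hoeffding's inequality therefore shows that all times in $[0,N]$ are typical with probability $1-O(1/N)$. We stop every process at the first atypical time, without further mention.

At typical times, $\sum_a|\Delta Y_a|\le C/L$, a newborn item has $Y_a\asymp1/L$, and
$$Y_a\le2Ax_a,\qquad x_a\le CY_a^{1/3}. \tag{3}$$
The first inequality in (3) follows from (A). For the second, the lags with $T_j<\lambda$ have total weight at most $\lambda$. By Cauchy–Schwarz, the other lags contribute at most $C(Y_a/\lambda)^{1/2}$ to $x_a$. Take $\lambda=Y_a^{1/3}$.

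A typical time is *$\delta$-mixed* if $\max_aY_a=O(\delta)$ and, for all $a,a',s$,
$$q_{a,s}=Y_a+o(\delta),\qquad q_{aa',s}=o(\delta),\qquad \sum_{a'}q_{aa',s}Y_{a'}=Y_aF+o(\delta^2). \tag{4}$$
The error terms are those supplied by Lemma 3.2. The last condition says that the companions of a popular item are, on average, of ordinary popularity.

### 3.2 A single step

**Lemma 3.1.** *At a typical time $n$, each existing item $a$ satisfies the following.*

1. *$L^2\mathbb E_n(\Delta Y_a)^2\le Cx_a$, and $L\,\mathbb E_n\Delta Y_a\ge x_a\big(c\sum_{a'}x_{a'}^2-Cx_a-C/K\big)$.*
2. *Both $\mathbb E_n\Delta Z_a$ and $L\,\mathbb E_n\Delta Y_a$ are $O(x_a(X+1/K))$. If $X=o(1)$, then $L^2\mathbb E_n(\Delta Y_a)^2\ge cx_a$.*
3. *If $n$ is $\delta$-mixed, then*
$$L\,\mathbb E_n\Delta Y_a=\kappa Y_a(F-Y_a)+o(\delta^2),\qquad L^2\mathbb E_n(\Delta Y_a)^2=VY_a+o(\delta).$$

*Proof.* Let $S$ be the set of the first $k$ distinct tokens. A chunk has length $r$ with probability at least $c$, and such a chunk completes $S$. Wald's identity gives $\Pr(a\in S)\le Cx_a$, and the first token gives $\Pr(a\in S)\ge cx_a$. Novelty changes the inclusion probability by $O(\theta x_a)$.

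Let $\nu$ be the number of copies of $a$ among $z_1,\dots,z_k$. Then
$$\Pr(a\in S)=\mathbb E\nu-\mathrm{loss}_k+\mathrm{gain}_k,$$
where $\mathrm{loss}_k=\mathbb E(\nu-1)_+$ and $\mathrm{gain}_k=\Pr(a\in S,\ \nu=0)$. Here $\mathbb E\nu=k\sum_s\hat P(k,s)q_{a,s}$, where $\hat P=P+O(1/K)$ is defined from $\hat\rho$.

Put $e_s=(\sigma\hat P)_s-\sigma_s\hat\rho_s/\rho_s=O(1/K)$. Since $\mathbb E_n\Delta Z=1-\sum_ax_a=\sum_se_s$, equations (1) and (2) give
$$\mathbb E_n[\Delta Z_a-Y_a\Delta Z]=\sum_se_s(q_{a,s}-Y_a)+\sum_k\frac{\sigma_k}k(\mathrm{gain}_k-\mathrm{loss}_k)+O(\theta x_a). \tag{5}$$
The first sum is $O(x_a/K)$, and it is $o(\delta^2)$ at a mixed time. As $\Delta Z=O(1)$, the quantity $L\,\mathbb E_n\Delta Y_a$ equals $1+O(1/K)$ times (5), plus $O(x_a/L)$.

*Crude bounds.* Two copies of $a$ must lie in different chunks, so $\mathrm{loss}_k\le Cx_a^2$. For a lower bound on $\mathrm{gain}_r$, require that the first $r+1$ chunks have length one, that $z_1=z_2$, and that $a$ first appears as $z_{r+1}$. This gives $\mathrm{gain}_r\ge x_a(c\sum x_{a'}^2-Cx_a)$.

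Let $E_i$ be the event that the total length of the first $k+1$ chunks exceeds the size of their union by at least $i$. Expose these chunks one at a time, starting with any one of them. Given the first, $E_1$ has probability $O(X)$, and $E_2$ has probability $O(X^2+\max q_{a'a'',s})$. Let $E$ be the event that $a$ lies in $S$ or in one of these chunks. Summing over the chunk that contains $a$, and using Wald's identity for later chunks, we get
$$\Pr(E\cap E_1)\le Cx_aX,\qquad \Pr(E\cap E_2)\le Cx_a\big(X^2+\max q_{a'a'',s}\big). \tag{6}$$
In particular $\mathrm{gain}_k\le Cx_aX$. This proves the first-moment claims in parts 1 and 2.

*Mixed times.* The second bound in (6) is now $o(\delta^2)$. Outside $E_2$, at most one pair among $z_1,\dots,z_{k+1}$ coincides. Therefore
$$\mathrm{loss}_k=\sum_{i<j\le k}\Pr(z_i=z_j=a)+O(\delta^3),$$
$$\mathrm{gain}_k=\sum_{i<j\le k}\Pr(z_i=z_j,\ z_{k+1}=a)+o(\delta^2).$$
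Condition on all prototype sizes and chunk lengths. Only pairs $i,j$ in different chunks contribute. By (4), each such pair contributes $Y_a^2+o(\delta^2)$ to the loss. Its contribution to the gain has the form
$$\sum_{a'}q_{a',s}\,q_{aa',s'}\qquad\text{or}\qquad q_{a,s''}\sum_{a'}q_{a',s}\,q_{a',s'},$$
according to whether $z_{k+1}$ shares a chunk with $z_j$. By (4), both equal $Y_aF+o(\delta^2)$. The expected number of such pairs is $D_k+o(1)$, so (5) gives the drift in part 3.

*Second moments.* The numerator in (1) is $\xi_a(n+1)+O(x_a)$. Its second moment is $\mathbb E_n\xi_a(n+1)^2+O(x_a^2)$. The first term is of order $x_a$, and at a mixed time it is $\sum_k\rho_kv(k)^2kY_a+o(\delta)=VY_a+o(\delta)$. □

### 3.3 Mixing

We next show that (4) sets in before the $Y_a$ can move. Let $\ell=\lceil L\delta^{-1/2}\rceil$.

**Lemma 3.2.** *Fix $R$. Outside a negligible event, the following holds for every interval $[n_0,n]$ such that $X(n_0)\le\delta$ and $\max_aY_a\le R\delta$ throughout. Each $Y_a$ varies by $o(\delta)$ on subintervals of length at most $2\ell$, and $n$ is $\delta$-mixed if $n\ge n_0+2\ell$.*

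*Proof.* We use two tools. First, let $\chi_m\in[0,C]$ be adapted, let $\bar\chi_m=\mathbb E_{m-1}\chi_m$, and let $c_m\in[0,w_1]$ be deterministic. For $\eta\in(0,1)$, the martingale Chernoff bound gives
$$\Big|\sum c_m(\chi_m-\bar\chi_m)\Big|\le\eta\sum c_m\bar\chi_m+\eta/K \tag{7}$$
except with probability $2\exp(-c\eta^2/(Kw_1))$. This is negligible if $\eta\to0$ slowly enough.

Second, let $0\le c_j\le w_j$ with $\sum c_j\le1-c$. Suppose that $d\ge0$ satisfies, for $m\ge m_0$,
$$d(m)\le\sum_{j\le m-m_0}c_j\,d(m-j)+o(\delta)+CT_{m-m_0+1}. \tag{8}$$
The exponential tail of $w$ gives $\sum c_je^{\lambda j/L}\le1-c/2$ for a small constant $\lambda$. By induction, $d(m)\le o(\delta)+C'e^{-\lambda(m-m_0)/L}$. Hence $d(m)=o(\delta)$ for $m\ge m_0+\ell$.

*Step 1: $X=O(\delta)$.* Let $w_j'=w_j-T_j/(AL)$. These numbers are nonnegative, their sum is $1-1/A$, and
$$x_a(m)=\frac{Z_a(m)}{AL}+\sum_jw_j'\xi_a(m+1-j). \tag{9}$$
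Since $w$ is non-increasing, the sets up to time $n_0$ contribute at most $x_a(n_0)\le\delta$ to the sum. By (3), $X=o(1)$. Lemma 3.1 thus gives $\mathbb E_m\xi_a(m+1)=(1+o(1))x_a(m)+O(\theta)$, where the last term allows for the birth of $a$. Applying (7),
$$x_a(m)\le C\delta+(1-1/A+o(1))\max_{n_0\le m'<m}x_a(m').$$
The claim follows by induction.

*Step 2: slow variation.* Over $2\ell$ steps, $Y_a$ has total drift $O(\delta^{3/2})$ and total conditional variance $O(\delta^{1/2}/L)$. Freedman's inequality [9] says that a martingale with increments bounded by $J$ moves by $z$, while accumulating conditional variance at most $\Sigma$, with probability at most $2\exp(-z^2/(2\Sigma+2Jz))$. A fluctuation of $\eta\delta$ therefore has probability at most $2\exp(-c\eta^2L\delta^{3/2})$. This is negligible if $\eta\to0$ slowly enough.

*Step 3: single items.* Put $m_0=n-2\ell$ and $Y^0=Y(m_0)$. By Step 2, $Z_a(m)/L=Y_a^0+o(\delta)$ on $[m_0,n]$. By (7) and (9), $d=|x_a-Y_a^0|$ satisfies (8) with $c_j=w_j'$.

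Next apply (7) to $\mathbf 1\{k_m=k,\ a\in S_m\}/k$. This gives
$$q_{a,k}(m)=\sum_{j\le m-m_0}w_j\sum_sP(k,s)\,q_{a,s}(m-j)+o(\delta)+O(T_{m-m_0+1}).$$
Since $P$ has positive entries, $d=\max_sq_{a,s}-\min_sq_{a,s}$ satisfies (8) with $c_j=(1-c)w_j$. Together with (2), these two bounds prove the first part of (4) on $[m_0+\ell,n]$.

*Step 4: pairs.* Let $g$ be a function from items to $[0,1]$, known at time $m_0$, with $\sum_ag(a)=O(1/\delta)$. Put
$$\bar g=\sum_{a'}Y^0_{a'}g(a'),\qquad G_k=\sum_{a'}q_{aa',k}\,g(a')\quad(k\ge2).$$
By Step 3, $\sum_{a'}q_{a',s}g(a')=\bar g+o(1)$ on $[m_0+\ell,n]$.

Let $Q(k,s)$ be the probability, in the stream of Section 2.2, that two random distinct positions among the first $k$ lie in one chunk whose prototype has size $s$. The row sums of $Q$ are $1-D_k/\binom k2<1$.

Choose a random ordered pair $(a_1,a_2)$ from a new set of size $k$. By (6), we may replace the set by the first $k$ tokens at a cost of $o(\delta)$ in the mean of $\mathbf 1\{a_1=a\}g(a_2)$. This mean is therefore
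$$\sum_{s\ge2}Q(k,s)G_s+\Big(1-\sum_{s\ge2}Q(k,s)\Big)Y_a^0\bar g+o(\delta).$$
By (7), $d=\max_k|G_k-Y_a^0\bar g|$ satisfies (8) from time $m_0+\ell$ on. Hence $G_k(n)=Y_a^0\bar g+o(\delta)$. Taking $g$ to be the indicator of $a'$ gives the second part of (4). Taking $g=Y^0/(R\delta)$ and using Step 2 gives the third. □

## 4 MAINTAINING DIVERSITY

We now show that $F\le(1+o(1))/K$. Fix a constant $R$, and call a time *regular* if it is $\delta$-mixed and $\max_aY_a\le R\delta$. Rescale by
$$y_a=Y_a/\delta,\qquad f=F/\delta,\qquad h=\Gamma L\delta^2=(K\delta)^2H,\qquad \tau=L/(\kappa\delta).$$
At a regular time, Lemma 3.1 says that each $y=y_a$ satisfies
$$\mathbb E_n\Delta y=\frac{y(f-y)+o(1)}\tau,\qquad \mathbb E_n(\Delta y)^2=\frac{y+o(1)}{h\tau},\qquad h|\Delta y|=o(1). \tag{10}$$
For any fixed function $U$ with Lipschitz derivative, Taylor expansion then gives
$$\mathbb E_n\Delta e^{hU(y)}=\frac h\tau e^{hU(y)}\Big[yU'(y)\Big(f-y+\frac{U'(y)}2\Big)+o(1)\Big]. \tag{11}$$

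### 4.1 Concentration rises slowly

Let $W=\sum_aY_a(y_a-f)^2$. Chebyshev's inequality gives the following fact for each fixed $\eta>0$.

> **(B)** If $W=o(1)$ and $2\eta\le f\le R$, then $(1+o(1))/(\delta f)$ items have $y_a\ge\eta$, and all but $o(1/\delta)$ of them have $y_a=f+o(1)$.

**Lemma 4.1.** *Outside a negligible event, every interval $[m,n]$ of regular times satisfies*
$$f(n)-f(m)=-\frac2\tau\sum_{m\le i<n}W(i)+o\Big(1+\frac{n-m}\tau\Big).$$

*Proof.* We have $\Delta F=2\sum_aY_a\Delta Y_a+O(L^{-2})$. Thus $|\Delta f|\le C/L$. Since $\sum_aY_ay_a(f-y_a)=-W$, equation (10) gives $\mathbb E_i\Delta f=(-2W+o(1))/\tau$. By Azuma's inequality, the martingale part moves by $\eta$ within $\tau$ steps with probability at most $2\exp(-c\eta^2h/\delta)$. This is negligible if $\eta\to0$ slowly enough. Longer intervals split into such blocks. □

In the next three lemmas, $m$ is a stopping time, and $\zeta$ is the first irregular time from $m$ on, capped at $N$. The first lemma shows that a rise in $f$ requires many items to cross a large-deviation barrier.

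**Lemma 4.2.** *Fix $0<b<b'$ and $0<\alpha<b^2$. With probability at least $1-e^{-cH}$, there are no times $m\le n_1<n_2<\min\{\zeta,m+\tau e^{\alpha h}\}$ with $f(n_1)\le b$ and $f(n_2)\ge b'$.*

*Proof.* Suppose that such times exist. Shrink the interval so that $b<f<b'$ in its interior. Lemma 4.1 forces $n_2-n_1=\omega(\tau)$. It also forces $W$ to have average $o(1)$ over the first $\tau$ steps and over the last $\tau$ steps, with $f=b+o(1)$ and $f=b'+o(1)$ there, respectively.

Fix a small $\eta>0$ and apply (B) near both ends. At least $c/\delta$ items must pass from above $b-\eta$ to below $\eta$ while $f\ge b$. Call such a passage a *fall*.

To count falls, let $G(y)=\exp\big(h(1-\eta)(b-y)_+^2\big)$ and $G_0=G(b-\eta)$. If $f\ge b$ and $\eta\le y\le b-\eta$, the bracket in (11) is at most $-2\eta(1-\eta)y(b-y)^2+o(1)<0$. If $y\ge b-\eta$, the drift of $G(y)$ is at most $ChG_0/\tau$, whatever the value of $f$.

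An item becomes *active* whenever $y\ge b-\eta$. It stays active until either $y<\eta$, or both $y<b-\eta$ and $f<b$. Give an active item the potential $G(y)-G_0$, and an inactive item the potential zero. A change of status never increases the potential, and a fall lowers it by at least $G(\eta)-G_0$.

At most $C/\delta$ items lie above $b-\eta$. The total potential therefore starts at most zero, is always at least $-CG_0/\delta$, and has drift at most $ChG_0/(\delta\tau)$ apart from changes of status. The expected number of falls is at most
$$\frac C\delta\,(1+he^{\alpha h})\frac{G_0}{G(\eta)-G_0}\le\frac{e^{-ch}}\delta$$
when $\eta$ is small. Markov's inequality completes the proof. □

Choose a constant $C_1$ such that $h\ge1024\log N$ whenever $\delta\ge\delta_*:=C_1/K$.

**Lemma 4.3.** *Let $\delta\ge\delta_*$ and fix $b>0$. Let $\zeta'$ be the smaller of $\zeta$ and the first time from $m$ on at which $f>b$. With probability $1-O(N^{-2})$, we have $y_a(n)<b+1/8$ for all $a$ and $n\in[m,\zeta']$ such that $y_a(m)\le b$ or $n\ge m+C\tau$.*

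*Proof.* Take $U(y)=y/16$. The bracket in (11) is at most $-c$ when $y\ge b+1/16$, and is bounded otherwise. Iterating,
$$\mathbb E_m\big[e^{hy_a(n)/16};\ n\le\zeta'\big]\le(1-ch/\tau)^{n-m}e^{hy_a(m)/16}+Ce^{h(b+1/16)/16}.$$
Items born after time $m$ are followed from birth. In each stated case, Markov's inequality bounds the failure probability by $Ce^{-h/256}\le CN^{-4}$. Now take a union bound over items and times. □

### 4.2 Novel items lower concentration

In this subsection, $\theta=e^{-H}/\sqrt L$.

**Lemma 4.4.** *Fix $b>0$ and $\varepsilon\in(0,1]$, and suppose that $b^2h\ge(1+\varepsilon)H$. The probability that the $(L/\theta)e^{\varepsilon H}$ times following $m$ are all regular with $f\ge b$ is at most $e^{-cH}$.*

*Proof.* Consider a regular time with $f\ge b$, and fix a small $\eta>0$. If $y_a\le\eta$, Lemma 3.1 gives $L\,\mathbb E_n\Delta Y_a\ge x_a(cb\delta-C/K)$. This is nonnegative unless $\delta=O(1/K)$. In either case, the lower bound on the second moment yields
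$$\mathbb E_n\Delta y_a\ge-C_2H\,\mathbb E_n(\Delta y_a)^2, \tag{12}$$
with $C_2$ independent of $\eta$.

Define $\psi(y)=\int_0^ye^{-J}$, where $J(0)=0$ and
$$J'(y)=\begin{cases}-3C_2H,&y<2\eta,\\ 2(1-\eta)h(b-y)_+,&y\ge2\eta.\end{cases}$$
Then $\psi''=-J'\psi'$, and $\psi'$ changes by a factor $1+o(1)$ in one step. We bound the drift of $\psi(y_a)$ by Taylor's formula in three ranges.

- If $y_a\le\eta$, it is nonnegative by (12).
- If $\eta\le y_a\le b-\eta$, it is at least $\psi'(y_a)[\eta y_a(b-y_a)-o(1)]/\tau\ge0$, by (10).
- If $y_a>b-\eta$, it is at least $-C\psi'(y_a)/\tau$. In this range, for small $\eta$,
$$\psi'\le\exp\big(6C_2\eta H-(1-\eta)h[(b-2\eta)^2-\eta^2]\big)\le e^{-H-ch}.$$

The last range holds $O(1/\delta)$ items, so its total contribution is at least $-Ce^{-H-ch}/L$. Births contribute at least $c\theta/(L\delta)\asymp e^{-H}/(L\sqrt h)$, which dominates. Hence $\Psi=\sum_a\psi(y_a)$ has drift at least $c\theta/(L\delta)$.

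Since $0\le\Psi\le e^{6C_2\eta H}/\delta$, the run of regular times with $f\ge b$ has expected length at most $Ce^{6C_2\eta H}L/\theta$. Take $6C_2\eta<\varepsilon/2$ and apply Markov's inequality. □

**Lemma 4.5.** *From any history, the expected time until $X\le\delta_0$, or until the process is stopped, is $O(L/\theta)$.*

*Proof.* Let $\Psi=\sum_a(1-e^{-\beta Y_a})\le\beta$, where $\beta=c'L\delta_0^2$ and $c'$ is small. Suppose that $X>\delta_0$. By (3) and part 1 of Lemma 3.1, an item with $Y_a\le c'\delta_0^6$ has drift at least $c\delta_0^2x_a/L$ and second moment at most $Cx_a/L^2$. Its term in $\Psi$ thus has nonnegative drift.

There are at most $K$ other items. Each of their terms changes by at most $e^{-cL\delta_0^8}=e^{-\omega(H)}$. Births contribute at least $c\theta\beta/L\ge e^{-O(H)}$. So $\Psi$ has drift at least $c\theta\beta/(2L)$, and optional stopping applies. □

### 4.3 Combining the scales

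**Lemma 4.6.** *Fix $0<\varepsilon'<\varepsilon\le1$, and write $t_\varepsilon=\lfloor L^{3/2}e^{(1+\varepsilon)H}\rfloor$. Consider two cases:*

*(a) the history is diffuse, and $I=[L^{3/2},t_\varepsilon]$;*

*(b) the history is arbitrary, $\theta=e^{-H}/\sqrt L$, and $I=[t_{\varepsilon'},t_\varepsilon]$.*

*In each case, with probability $1-o(1)$, every time in $I$ is regular for $\delta=1/K$ and $R=6AC_1$, and satisfies $F\le(1+\varepsilon)/K$.*

*Proof.* We work in rounds. A round at scale $\delta\in[\delta_*,\delta_0]$ starts at a time $n_0$ with $X(n_0)\le\delta$, and uses the cap $R=6A$. Each of its steps fails with probability at most $e^{-cH}$. By the choice of $C_1$, Lemma 4.2 covers all times up to $N$ when $b\ge1/8$.

By (3) and Lemma 3.2, $f\le\max_ay_a\le3A$ up to time $n_0+2\ell$. From then on, times are regular until some $y_a$ exceeds $6A$. Lemma 4.2 keeps $f$ below $4A$ while times are regular. Lemma 4.3 then keeps every $y_a$ below $4A+1$, up to and including the first irregular time. Hence regularity lasts until time $N$.

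In case (b), Lemma 4.5 lets us start a round at scale $\delta_0$ within $(L/\theta)e^{\varepsilon'H/2}$ steps. In a round with $\delta>\delta_*$, Lemma 4.4 brings $f$ below $1/8$ within the same number of steps, and Lemma 4.2 then keeps $f$ below $1/4$. After $C\tau$ more steps, Lemma 4.3 gives $\max_ay_a\le3/8$, so $X\le\delta/2$ by (2) and (4). We start the next round at scale $\max\{\delta/2,\delta_*\}$.

After $O(\log K)=O(H)$ rounds we reach $\delta_*$. In this last round, put
$$b=(1+3\varepsilon/4)/C_1,\qquad b'=(1+\varepsilon)/C_1,$$
so that $b^2h\ge(1+3\varepsilon/2)H$. Lemma 4.4 brings $f$ below $b$. Since $L/\theta=L^{3/2}e^H$, the total time used is less than $t_{\varepsilon'}$. Since $\tau\asymp L^{3/2}/\sqrt H$, Lemma 4.2 with $\alpha h=(1+5\varepsilon/4)H$ keeps $f$ below $b'$ through time $t_\varepsilon$. The total failure probability is $O(He^{-cH})$.

In case (a), start the last round at time zero. By Lemma 3.2, $f(2\ell)=o(1)$, so Lemma 4.4 is not needed. Also $2\ell\le L^{3/2}$.

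In both cases, rescaling from $\delta_*$ to $1/K$ gives the statement. □

## 5 ASYMPTOTIC CAPACITY AND TURNOVER

From now on, $\delta=1/K$ and $R=6AC_1$. Thus $h=H$, $\sum_ay_a=K$, and $\sum_ay_a^2=Kf$.

### 5.1 Surplus items disappear

We count items with the functions $\phi_\beta(y)=1-e^{-\beta y}$. At regular times, part 2 of Lemma 3.1 gives
$$|\mathbb E_n\Delta y_a|\le Cx_a/L,\qquad \mathbb E_n(\Delta y_a)^2\ge cx_a/(LH).$$
Choose $\beta_1\asymp L/K$ so that $\beta_1|\Delta y_a|\le1$, and let $B\ge16$ be a large constant. Recall that $e^{-z}\ge1-z+z^2/3$ for $|z|\le1$. With (3), this gives, for every existing item,
$$\mathbb E_n\Delta\phi_\beta(y_a)\le-\frac{c\beta^2}{H\tau}\,y_ae^{-\beta y_a}\qquad(BH\le\beta\le\beta_1). \tag{13}$$
In particular, each $\phi_\beta(y_a)$ is a supermartingale while times are regular. Write $\phi=\phi_{BH}$ and $\phi^*=\phi_{\beta_1}$, so that $\phi\le\phi^*$.

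**Lemma 5.1.** *Fix $b>0$ and $\alpha$ with $b^2<\alpha\le3/2$, and let $\Lambda=\lfloor\tau e^{\alpha H}\rfloor$. Let $m\le N/2$ be deterministic, and suppose that all times in $[m,m+\Lambda]$ are regular with probability $1-o(1)$. Let $\mathcal A$ be the set of items that exist at time $m$. For small fixed $\eta>0$, at a uniformly random time in this interval, both*
$$\sum_{a\in\mathcal A:\,y_a<\eta}\phi^*(y_a)\qquad\text{and}\qquad\mathbf 1\{f\le b\}\cdot\#\{a\in\mathcal A:y_a\ge\eta\}$$
*are $o(K)$ in probability.*

*Proof.* Let $\zeta$ be the first irregular time from $m$ on, capped at $N$.

*Small items.* Since $\sum_a\phi_\beta(y_a)\le\beta K$, summing (13) gives
$$\mathbb E\sum_{m\le n<\zeta}\ \sum_{a\in\mathcal A}\beta y_ae^{-\beta y_a}\le CH\tau K .$$
Let $\beta$ range over the $O(H)$ values $2^{-i}\beta_1$ in $[BH,\beta_1]$. For $y<\eta$,
$$\phi^*(y)\le Ce^{2B\eta H}\sum_\beta\beta ye^{-\beta y}.$$
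To see this, use the largest $\beta$ if $\beta_1y\le1$. Otherwise use a value with $\beta y\in[1,2]$ if there is one, and the smallest value if there is not. Before $\zeta$, the first quantity thus has mean at most $CH^2Ke^{(2B\eta-\alpha)H}=o(K)$.

*Large items.* Choose $b_1>b$ with $b_1^2<\alpha$. We use windows of length $\ell'=\lceil C'\tau\rceil$, where $C'$ is chosen below. Let $\zeta'$ be the smaller of $\zeta$ and the first time at which $f$ has risen by $b_1-b$ within $\ell'$ steps, counting only times from $m$ on. By Lemma 4.1, $\zeta'>m+\Lambda$ with probability $1-o(1)$. We stop all processes at $\zeta'$.

Consider a window that starts at $n<\zeta'$ with $f(n)\le b$, and an item with $y_0:=y_a(n)\ge\eta$. Let $\pi_n$ be the conditional probability that $\zeta'\le n+\ell'$. Put
$$U(y)=-\int_0^y\big(2(b_1-z)_++\eta\big)\,dz .$$
Then $0\le-U(y_0)\le\min\{b_1^2+\eta R,\ 4y_0\}$, and $b_1^2+\eta R<2$.

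While $y_a\ge\eta/4$ and $f\le b_1$, the bracket in (11) is at least $\eta^3/8-o(1)$. So $e^{HU(y_a)}$ grows in expectation by a factor of at least $1+\eta^3H/(9\tau)$ per step, although it never exceeds one. Choose $C'$ so that the product of these factors over a window is at least $e^{3H}$. By optional stopping, the item drops below $\eta/4$ within the window with probability at least
$$e^{HU(y_0)}-e^{-3H}-\pi_n\ \ge\ \tfrac12e^{HU(y_0)}-\pi_n .$$

Since $e^{-BHy_a}$ is a submartingale, the expected decrease of $\phi(y_a)$ over the window is at least
$$\tfrac12e^{HU(y_0)-BH\eta/4}-\pi_n-e^{-BHy_0}.$$
Because $B\ge16$ and $y_0\ge\eta$, the last term is of smaller order than the first. For small $\eta$, the decrease is therefore at least $e^{-\alpha'H}-\pi_n$, with a constant $\alpha'<\alpha$.

Now sum over consecutive disjoint windows and over $a\in\mathcal A$. All expected decreases are nonnegative, and their total is at most $BHK$. The terms $\mathbb E[\pi_n;\,n<\zeta']$ sum to at most one, and at most $K/\eta$ items lie above $\eta$ at any time. Summed over window starts before $\zeta'$, the second quantity thus has expectation at most $CHKe^{\alpha'H}$. Adding this over the $\ell'$ possible offsets and dividing by $\Lambda$ gives $CHKe^{(\alpha'-\alpha)H}=o(K)$. □

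### 5.2 The size of the core

**Theorem 5.2.** *Assume (A). Suppose either that the history is diffuse, or that $\theta>0$ and $t\ge(L/\theta)^{1+1/A}$. Then, in probability,*
$$\frac{|\mathcal C_t|}{K}\to1\qquad\text{and}\qquad\sum_{a\in\mathcal C_t}\Big|u_a(t)-\frac1K\Big|+\sum_{a\notin\mathcal C_t}u_a(t)\to0 .$$

*Proof.* Fix a small $\varepsilon<1/A$. If $t>t_\varepsilon$, then $\theta=e^{-H}/\sqrt L$. In this case we move the origin so that $t=t_\varepsilon$, and apply Lemma 4.6(b). Otherwise the history is diffuse, and we apply Lemma 4.6(a). Either way, with probability $1-o(1)$, all times in $[t/2,t]$ are regular and satisfy $f\le1+\varepsilon$.

Apply Lemma 5.1 with $\alpha=b=1-\varepsilon$ and $m=t-\Lambda\ge t/2$. At the random time in that lemma, $W=o(1)$ in probability, by Lemma 4.1. If $f>b$ at that time, then (B) shows that at most $(1+o(1))K/b$ items lie above $\eta$. If $f\le b$, then $o(K)$ items of $\mathcal A$ do. Hence, with probability $1-o(1)$, some time in $[m,t]$ satisfies $\sum_{\mathcal A}\phi^*(y_a)\le(1+2\varepsilon)K$.

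Let $\mathcal E$ be the intersection of this event with the event in the first paragraph. Applying the supermartingale property from the first such time gives
$$\mathbb E\Big[\sum_{a\in\mathcal A}\phi^*(y_a(t));\ \mathcal E\Big]\le(1+2\varepsilon)K. \tag{14}$$
A newborn item has $\phi(y_a)\le CHK/L$. The items born after $m$ therefore contribute at most $C\theta\Lambda HK/L=o(K)$ to $\mathbb E[\sum_a\phi(y_a(t));\mathcal E]$. On $\mathcal E$ we have $\sum y_a=K$ and $\sum y_a^2\le(1+\varepsilon)K$. Thus, at time $t$,
$$\mathbb E\Big[\sum_a\big(\phi(y_a)+y_a^2-2y_a\big);\ \mathcal E\Big]\le(3\varepsilon+o(1))K. \tag{15}$$

For $y\ge1/2$, the summand is at least $(1-y)^2-e^{-BH/2}$, and there are at most $2K$ such items. For $y<1/2$, the summand is at least $\phi(y)/5$. Indeed, $\phi(y)\ge3y$ on $[0,1/4]$ by concavity, and $2y-y^2\le3/4\le\frac45\phi(y)$ on $[1/4,1/2]$.

Let $\mathcal C_t'=\{a:y_a(t)\ge1/2\}$. Since $\varepsilon$ is arbitrary and $B$ does not depend on it, (15) implies that
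$$\sum_{a\notin\mathcal C_t'}\phi(y_a)+\sum_{a\in\mathcal C_t'}(1-y_a)^2=o(K)\quad\text{in probability}. \tag{16}$$
By Cauchy–Schwarz, and since $y\le\phi(y)$ on $[0,1/2]$, we get $\sum_a|y_a-\mathbf 1\{a\in\mathcal C_t'\}|=o(K)$. In particular $|\mathcal C_t'|=(1+o(1))K$.

By (4), $u_a=Y_a+o(1/K)$ uniformly in $a$. So $\sum_{\mathcal C_t'}|u_a-1/K|=o(1)$, and the remaining shares sum to $o(1)$. It follows that $\mathcal C_t$ and $\mathcal C_t'$ differ in $o(K)$ items, which proves both claims. □

### 5.3 Turnover and tipping

After the burn-in, $K$ no longer depends on $t$. The members of the core still change, and the next theorem identifies the time scale.

**Theorem 5.3.** *Assume (A), $\theta>0$, and $t\ge(L/\theta)^{1+1/A}$. For any history and any fixed $\varepsilon>0$, in probability,*
$$\frac{|\mathcal C_t\cap\mathcal C_{t+d}|}K\to\begin{cases}1&\text{if }0\le d\le(L/\theta)e^{-\varepsilon H},\\ 0&\text{if }d\ge(L/\theta)e^{\varepsilon H}.\end{cases}$$

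*Proof.* We may assume that $\varepsilon<1/A$, and we may replace $\mathcal C$ by $\mathcal C'$. Moving the origin and applying Lemma 4.6(b) gives two facts. First, any given interval of length at most $t_\varepsilon$ that starts at or after $t$ is regular with probability $1-o(1)$. Second, $f(n)\le1+\varepsilon/3$ with probability $1-o(1)$, uniformly over $n\ge t$.

Suppose that $d\le(L/\theta)e^{-\varepsilon H}$. By (16) and the supermartingale property, the items that exist at time $t$ but lie outside $\mathcal C_t'$ have total $\phi$-value $o(K)$ at time $t+d$, in probability. The items born after $t$ contribute at most $C\theta dHK/L=o(K)$ in expectation, on the regular event. Every member of $\mathcal C_{t+d}'$ has $\phi\ge1/2$. So all but $o(K)$ of its $(1+o(1))K$ members lie in $\mathcal C_t'$.

Now suppose that $d\ge(L/\theta)e^{\varepsilon H}$. Take $\alpha=1+\varepsilon$, $b=1+\varepsilon/3$, and $m=t+d-\Lambda\ge t$. Apply Lemma 5.1 with the origin moved to $m-t_\varepsilon$. At the random time, $f\le b$ with probability $1-o(1)$, so $\sum_{\mathcal A}\phi(y_a)=o(K)$ in probability. By the supermartingale property, the same holds at time $t+d$. Since $\mathcal C_t'\subseteq\mathcal A$, only $o(K)$ of its members lie in $\mathcal C_{t+d}'$. □

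Finally, we return to the setting of the tipping analysis in [4], with pairs replaced by sets of any fixed size.

**Theorem 5.4.** *Assume (A). Suppose that $\theta=0$, that all sets have size $r\ge2$, and that the history is diffuse. Then, in probability, the number of items that ever occur after time $t$ is*
$$(1+o(1))\sqrt{\frac{D_r\,L}{\log(t/L^{3/2})}} .$$

*Proof.* Every time is typical and $Z=L$. Hence the conditional probability that $a\in S_{n+1}$ always lies between $cx_a(n)$ and $Cx_a(n)$. If $a$ does not recur after time $t$, then $\sum_{n\ge t}x_a(n)=Z_a(t)=Ly_a(t)/K$. The conditional probability that $a$ recurs therefore lies between
$$1-e^{-cLy_a/K}\qquad\text{and}\qquad\min\{1,CLy_a/K\}\le C'\phi^*(y_a).$$
The lower bound shows that all but $o(K)$ members of $\mathcal C_t'$ recur.

As there are no births, the sum in (14) covers all items. The members of $\mathcal C_t'$ contribute $(1+o(1))K$ to it. Since $\varepsilon$ is arbitrary, the other items contribute $o(K)$ in probability. By the upper bound, $o(K)$ of them recur. □

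In particular, take sliding-window or geometric weights and a history with no repeated item. Theorem 5.4 applies to every $t\ge L^2$ with $\log t=o(L)$, and the number of surviving items tends to infinity. With probability $1-o(1)$, the process has not tipped by such a time.

## 6 RELATED WORK

The CRU model and the question of its tipping are due to Benson et al. [4]. They build on models of single-item repeat consumption [2, 3]. Chierichetti et al. [5] study the limiting behavior of single-item copying with power-law weights, and Hammond and Sheffield [10] study a related urn on the integers. In single-item copying there are no collisions, so the force behind our results is absent.

The closest earlier results come from population genetics. Wright [15] asked how many self-incompatibility alleles a finite plant population can maintain, a setting in which rare alleles are also favored. Kimura and Crow [12] and Takahata [14] studied the analogous question for heterozygote advantage. Their diffusion approximations predict a square-root law with a logarithmic correction, along with long allelic lifetimes. The form of our stationary formula should be credited to this literature, which Czuppon and Billiard [6] review and extend. Feng [7] and Zhou [16] prove concentration on a finite number of equally frequent alleles for the infinitely-many-alleles diffusion, starting from its explicit reversible stationary law.

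We have no such formula for the CRU process, whose state includes the ages and co-occurrences of all items. Our proofs work directly with the discrete process, allow the number of items to diverge, and cover the transient regime. They also derive the advantage of rare items, with its constant, from the union operation.

Several ideas in the proofs are borrowed. The variables $Z_a$ are a form of Fisher's reproductive value [8]. The role of the mean lag parallels that of the mean dormancy time in seed-bank models [11]. The function $\psi$ in Lemma 4.4 is an approximate scale function of a one-dimensional diffusion.

## 7 DISCUSSION

The CRU model was designed to predict the next set, and it contains no limit on attention. Under (A), it nevertheless produces a circle of definite size. The recency weights enter this size only through their mean lag, the set sizes and correlation probability only through $\Gamma$, and time and novelty only through a logarithm. A stable number of active ties with steady turnover, as observed in [13], can therefore arise from copying sets alone.

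Our results are asymptotic, and we have not tested them on data. They do not cover $p=1$, novelty rates of order $L^{-1/2}$ or larger, or weights that put substantial mass on the last few sets, as fitted weights may do. In the last case occurrences come in bursts, and the mixing argument of Lemma 3.2 no longer applies. Finding the capacity for such weights remains open.

## REFERENCES

[1] L. Alessandretti, P. Sapiezynski, V. Sekara, S. Lehmann, and A. Baronchelli. 2018. Evidence for a conserved quantity in human mobility. *Nature Human Behaviour* 2, 485–491.

[2] A. Anderson, R. Kumar, A. Tomkins, and S. Vassilvitskii. 2014. The dynamics of repeat consumption. In *WWW*, 419–430.

[3] A. R. Benson, R. Kumar, and A. Tomkins. 2016. Modeling user consumption sequences. In *WWW*, 519–529.

[4] A. R. Benson, R. Kumar, and A. Tomkins. 2018. Sequences of sets. In *KDD*.

[5] F. Chierichetti, R. Kumar, and A. Tomkins. 2020. Asymptotic behavior of sequence models. In *WWW*, 2824–2830.

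[6] P. Czuppon and S. Billiard. 2022. Revisiting the number of self-incompatibility alleles in finite populations: From old models to new results. *Journal of Evolutionary Biology* 35, 1296–1308.

[7] S. Feng. 2009. Poisson–Dirichlet distribution with small mutation rate. *Stochastic Processes and their Applications* 119, 2082–2094.

[8] R. A. Fisher. 1930. *The Genetical Theory of Natural Selection*. Clarendon Press.

[9] D. A. Freedman. 1975. On tail probabilities for martingales. *Annals of Probability* 3, 100–118.

[10] A. Hammond and S. Sheffield. 2013. Power law Pólya's urn and fractional Brownian motion. *Probability Theory and Related Fields* 157, 691–719.

[11] I. Kaj, S. M. Krone, and M. Lascoux. 2001. Coalescent theory for seed bank models. *Journal of Applied Probability* 38, 285–300.

[12] M. Kimura and J. F. Crow. 1964. The number of alleles that can be maintained in a finite population. *Genetics* 49, 725–738.

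[13] G. Miritello, R. Lara, M. Cebrian, and E. Moro. 2013. Limited communication capacity unveils strategies for human interaction. *Scientific Reports* 3, 1950.

[14] N. Takahata. 1990. A simple genealogical structure of strongly balanced allelic lines and trans-species evolution of polymorphism. *PNAS* 87, 2419–2423.

[15] S. Wright. 1939. The distribution of self-sterility alleles in populations. *Genetics* 24, 538–552.

[16] Y. Zhou. 2013. Asymptotic behaviour of an infinitely-many-alleles diffusion with symmetric overdominance. arXiv:1303.6797.
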